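# Functional Regression with Noisy Gaussian Curves: Exact Minimax Risk and Interval Length below the Resolution Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a bounded Hölder regression function at a specified curve when the principal coefficients of the predictors are measured with independent Gaussian errors of known variances. The design has a density, bounded above and below, with respect to a known Gaussian law. We determine the minimax risk and the smallest half-width of an honest fixed-length interval, including the leading constant. The response errors range over all conditionally sub-Gaussian laws of a given scale. The result holds for arbitrary spectra, noise levels and targets under three conditions: the measurements of one curve carry o(log n) information, an explicit localization radius decreases regularly and subpolynomially, and the effective dimension diverges. Signed weights attain the bound and give finite-sample intervals.

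For eigenvalues $j^{-2b}$ with $b\ge1$, resolution $p\to\infty$ and target coefficients $O(j^{-b})$, the exact-curve rate is attainable if and only if $p\gtrsim(\log n)^{2b}$. Below that threshold we evaluate the constant and show that every nonnegative predictor-based weighting, including nearest neighbors, loses an unbounded factor.

**Keywords:** functional regression; errors in variables; deconvolution; exact minimax constant; confidence intervals; harmonic oscillator

**MSC:** 62G08; 62R10; 62C20; 62G15

## 1. Introduction

Functional predictors reach the statistician as finitely many noisy measurements. Bouabsa and Alshahrani [1] analyze the effect on a rank-weighted neighbor smoother. They obtain a sufficient resolution condition under polynomial small-ball behavior, and certified intervals whose width has a floor set by the reconstruction error. They point out that this floor is not a lower bound for arbitrary procedures, and that their resolution condition does not cover general infinite-dimensional Gaussian curves. We address the question behind both remarks: at a given resolution, how accurately can *any* procedure recover the regression function at a latent curve?

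For exactly observed curves, small-ball probabilities or metric entropy govern the optimal rates, which are typically logarithmic [2–4]. Forzani et al. [5] transfer consistency and rates to discretized curves. For a scalar predictor with Gaussian error, Fan and Truong [6] found the optimal logarithmic rate. The closest infinite-dimensional work is by Guha Niyogi and Dey [7]. They construct deconvolution weights in Banach spaces without knowing the design, and obtain a rate for a product design that is sharp for their weights and bandwidths. Minimax rates in both sample size and resolution are known for the functional *linear* model [8,9]. Exact constants are known for density deconvolution with dominating bias [10] and for high-dimensional Hölder regression without measurement error [11].

Our main result, Theorem 2, identifies the minimax risk over a $\beta$-Hölder class with constant $L$ as $LR_n^\beta\{1+o(1)\}$. The radius $R_n$ is an explicit function of the spectrum, the noise levels and the target. The theorem concerns the near-Gaussian model of Section 2 and requires conditions (A1)–(A3) of Section 5.

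As an illustration, take $\pi$ times a Brownian bridge, observed at $p$ equispaced points with noise of fixed variance, and the target zero. If $\log n\le p=o(\log^2n)$, Theorem 3 gives

$$R_n^2\sim\frac{4}{9\log n}\,\log^3\!\Big(\frac{\log n}{\sqrt p}\Big).$$

Thus $\log n$ noisy points per curve come within a power of $\log\log n$ of the exact-curve rate, while order $\log^2n$ points are needed to reach it.

**Table 1.** The principal results and the closest earlier work.

| Result | Closest earlier work | Conclusion here |
|---|---|---|
| Theorem 1 | Certified intervals [1]; inverse weights [6,7,12] | Finite-sample interval with an explicit radius |
| Theorem 2 | Rates [2,6,7]; constants in other models [10,11] | Exact minimax constant under (A1)–(A3) |
| Theorem 3 | Sufficient resolution conditions [1,5] | Necessary and sufficient resolution for $\lambda_j=j^{-2b}$, $b\ge1$ |

Several ingredients are classical. Weights whose conditional mean is a prescribed kernel go back to [12]. Squaring a ground state to obtain a concentrated band-limited density is a familiar device [13]. Lemma 2 is a real-variable form of a case of Carlen's Fock-space inequality [14]. The lower bound uses an analytic family in the manner of Stein interpolation [15]. The contribution is to identify the oscillator associated with the measurement model and to build from it a matching estimator and least favorable function.

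Section 2 defines the model and the radius. Sections 3 and 4 give the two constructions, and Section 5 shows that they match. Section 6 treats polynomial spectra and point evaluations. Sections 7 and 8 discuss limitations and conclude.

## 2. Model, Measurements, and Localization Radius

Let $\mathcal H$ be a separable Hilbert space, of finite or infinite dimension, with orthonormal basis $(\phi_j)$. Let $P$ be the law of

$$X=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j,\qquad \xi_j\ \text{i.i.d. }N(0,1),\quad\lambda_j>0,\quad\sum_j\lambda_j<\infty.$$

We observe $n$ independent copies of $(W,Y)$, where

$$Y=m(X)+\varepsilon,\qquad W_j=\langle X,\phi_j\rangle+\tau_jZ_j\quad(1\le j\le p).\tag{1}$$

The $Z_j$ are independent standard normal variables, independent of $(X,Y)$. The law $P$, the levels $\tau_j>0$ and the target $x=\sum_jx_j\phi_j$ are known. They may depend on $n$, as may $p$.

Fix $A\ge1$, $0<\beta\le1$ and $L,M,\bar\sigma>0$. The class $\mathcal P$ consists of all laws (1) such that:

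- $X$ has a density with respect to $P$ taking values in $[1/A,A]$;
- $|m|\le M$ and $|m(z)-m(z')|\le L\|z-z'\|^\beta$ for all $z,z'$;
- $\mathbb E(e^{t\varepsilon}\mid X)\le e^{\bar\sigma^2t^2/2}$ for all real $t$.

The minimax risk is

$$\mathcal R_n=\inf_{\widehat m}\sup_{\mathcal P}\big\{\mathbb E(\widehat m-m(x))^2\big\}^{1/2}.$$

Let $\mathcal L_n(\alpha)$ be the infimum of the numbers $h$ for which some interval $\widehat m\pm h$ covers $m(x)$ with probability at least $1-\alpha$ throughout $\mathcal P$.

For $j\le p$, define the reliability $\kappa_j$ and two related quantities:

$$\kappa_j=\frac{\lambda_j}{\lambda_j+\tau_j^2},\qquad c_j=\operatorname{arcosh}\frac1{\kappa_j},\qquad\nu_j=\tanh c_j=\sqrt{1-\kappa_j^2}.$$

Note that $\tanh(c_j/2)=(1-\kappa_j)/\nu_j$ and $\coth(c_j/2)=(1+\kappa_j)/\nu_j$. Under $P$, the mutual information between $X$ and $W$ is

$$I=-\tfrac12\sum_{j\le p}\log(1-\kappa_j).$$

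The standardized measurement $V_j=W_j/(\lambda_j+\tau_j^2)^{1/2}$ has correlation $\rho_j=\sqrt{\kappa_j}$ with $\xi_j$. We write $\gamma_v$ for the $N(0,v)$ density.

For $s>0$, put $q_j=(1+2s\lambda_j\nu_j/c_j)^{-1/2}$ if $j\le p$, and $q_j=\nu_j=1$ if $j>p$. Set $r_j=\lambda_j\nu_jq_j$ for all $j$. For $j\le p$, set

$$\mu_j=\frac{(1-q_j^2)x_j}{\sqrt{\lambda_j}},\qquad E_j=\frac{c_j(1-q_j)^2}{2q_j},\qquad F_j=\frac{c_j\mu_j^2}{2\nu_j}.$$

The localization radius, its cost and its fluctuation scale are defined by

$$R(s)^2=\sum_{j\ge1}(r_j+q_j^4x_j^2),\qquad N(s)=\sum_{j\le p}(E_j+F_j),\qquad\ell(s)^2=\sup_{j\ge1}r_j.\tag{2}$$

Thus $R(s)^2$ is the mean of $\|X-x\|^2$ when each measured $\xi_j$ is given the law $N(\mu_j,\nu_jq_j)$. Direct substitution gives, with the index omitted,

$$c\Big(\frac1q-q\Big)=2sr,\quad E=sr\,\frac{1-q}{1+q},\quad\frac{c\mu}{\nu}=2s\sqrt\lambda\,q^2x,\quad F=sx^2q^2(1-q^2).\tag{3}$$

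**Lemma 1** (Radius and cost)**.** *The function $N$ increases continuously and strictly from $0$ to $\infty$. For $s'<s$, we have $R(s')\le(s/s')R(s)$, $\ell(s')\le(s/s')\ell(s)$, and*

$$\frac{N(s)-N(s')}{s}\le R(s')^2-R(s)^2\le\frac{N(s)-N(s')}{s'}.\tag{4}$$

*If $x=0$, then $N(s/4)\le N(s)/2$.*

**Proof.** For $j\le p$, $q_j$ decreases from $1$ to $0$, and $q_j(s')\le(s/s')^{1/2}q_j(s)$. This proves the first assertions. Differentiation shows that $(\nu_jq_j,\mu_j)$ minimizes the convex function

$$(v,\mu)\mapsto s\{\lambda_jv+(\sqrt{\lambda_j}\mu-x_j)^2\}+\frac{c_j}2\Big(\frac v{\nu_j}+\frac{\nu_j}v-2+\frac{\mu^2}{\nu_j}\Big).$$

Hence $sR(s)^2+N(s)\le sR(s')^2+N(s')$, and the same holds with $s$ and $s'$ interchanged. This is (4). Finally, (3) gives

$$r_j=\{\lambda_jc_j\nu_j(1-q_j^2)/(2s)\}^{1/2}\qquad(j\le p),\tag{5}$$

so $E_j/\sqrt s$ increases with $s$. The last claim follows. □

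## 3. Signed Weights and Finite-Sample Intervals

On $L^2(\mathbb R^p)$, consider the harmonic oscillator

$$H=\sum_{j\le p}\frac{c_j}2\Big(-\nu_j\partial_j^2+\frac{z_j^2}{4\nu_j}-\frac12\Big).$$

We use three standard facts [16], stated for one coordinate.

- The eigenvalues are $0,c/2,c,\dots$, and the eigenfunctions are rescaled Hermite functions.
- If $u$ is the square root of the $N(\mu,\nu q)$ density, then $|e^{iyH}u|^2$ is the $N(\mu\cos\theta,\nu q\Delta)$ density, where $\theta=cy/2$ and $\Delta=\cos^2\theta+q^{-2}\sin^2\theta$.
- The kernel of $e^{-H}$ is given by Mehler's formula:

$$K(z,y)=\frac{e^{c/4}}{\sqrt{4\pi\nu\sinh(c/2)}}\exp\Big\{-\frac{(z^2+y^2)\cosh(c/2)-2zy}{4\nu\sinh(c/2)}\Big\}.$$

The parameters $c_j$ and $\nu_j$ are chosen so that squares can be deconvolved exactly.

**Lemma 2** (Deconvolution of a square)**.** *Let $u$ be a real finite combination of eigenfunctions of $H$. There is a real function $g$ such that, under $P$,*

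$$\mathbb E\{g(W)\mid X\}=\frac{u(\xi_1,\dots,\xi_p)^2}{\prod_{j\le p}\gamma_1(\xi_j)},\qquad\mathbb E\,g(W)^2\le e^I\|e^Hu\|_2^4.$$

**Proof.** First let $p=1$. Change variables by $y+y'=\sqrt{2(1+\kappa)}\,v$ and $y-y'=\sqrt2\,t$, so that $dy\,dy'=\sqrt{1+\kappa}\,dv\,dt$. The exponent of $K(z,y)K(z,y')$ becomes

$$-\frac{2z^2-4\rho zv+(1+\kappa)v^2+t^2}{4(1-\kappa)}.$$

Therefore

$$K(z,y)K(z,y')=C_0\,\gamma_{1-\kappa}(z-\rho v)\sqrt{\gamma_1(v)\gamma_{1-\kappa}(t)},\qquad C_0=\frac{\{1+\coth(c/2)\}(1-\kappa)^{3/4}}{2\nu}.$$

Put $\varphi=e^Hu$, and define $g$ as a function of $V$ by

$$\sqrt{\gamma_1(v)}\,g(v)=C_0\sqrt{1+\kappa}\int\varphi(y)\varphi(y')\sqrt{\gamma_{1-\kappa}(t)}\,dt.$$

Squaring $u(z)=\int K(z,y)\varphi(y)\,dy$ gives $u(z)^2=\int\gamma_{1-\kappa}(z-\rho v)\gamma_1(v)g(v)\,dv$. The kernel here is the joint density of $(\xi,V)$, so the first identity holds. By Cauchy–Schwarz,

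$$\mathbb Eg^2\le C_0^2\sqrt{1+\kappa}\,\|\varphi\|_2^4=\frac{1+\nu}{2\nu}\|\varphi\|_2^4\le(1-\kappa)^{-1/2}\|\varphi\|_2^4.$$

For general $p$, make the same substitution in every coordinate. The kernels and constants multiply, and no product structure of $\varphi$ is needed. □

**Theorem 1** (Finite-sample risk and coverage)**.** *For $0<\eta<1$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. For every $s>0$ there is a function $g$ such that the estimator*

$$\widehat m=\sum_{i=1}^ng(W^{(i)})Y_i\Big/\sum_{i=1}^ng(W^{(i)}),$$

*clipped to $[-M,M]$ and set to zero if undefined, has root mean squared error at most $B+\sqrt{\mathcal V}$ throughout $\mathcal P$. Here*

$$B=L\{R(s)+AC_\eta\ell(s)\}^\beta,\qquad\mathcal V=4A^3(8M^2+\bar\sigma^2)\,n^{-1}e^{(1+\eta)N(s)+I}.$$

*The interval $\widehat m\pm(B+\sqrt{\mathcal V/\alpha})$ has coverage at least $1-\alpha$.*

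**Proof.** Write $R,N,\ell$ for the values at $s$. Let $u$ be the square root of the density of $\bigotimes_{j\le p}N(\mu_j,\nu_jq_j)$. Gaussian integration gives $\langle u,4Hu\rangle=N$. We truncate $u$ in the spectrum of $H$ and show that localization survives.

Let $X(z)$ be the curve with $(\xi_j)_{j\le p}=z$ and independent standard normal remaining coordinates. Define the seminorm

$$\|\varphi\|_*^2=\int\mathbb E\big(\|X(z)-x\|-R\big)^2|\varphi(z)|^2dz.$$

When $z$ has density $u^2$, the variable $\|X(z)-x\|^2$ has mean $R^2$ and variance $\sum_j(2r_j^2+4r_jq_j^4x_j^2)\le4\ell^2R^2$. Hence $\|u\|_*\le2\ell$.

Couple the laws $u^2$ and $|e^{iyH}u|^2$ through the same standard normal variables. The mean squared distance between the resulting curves is

$$\sum_{j\le p}\big\{r_j(\sqrt{\Delta_j}-1)^2+\lambda_j\mu_j^2(1-\cos\theta_j)^2\big\},\qquad\theta_j=c_jy/2.$$

In one coordinate, put $h=(1-q)^2/q$. Then $1/q\le h+2$ and $h|\theta|=E|y|$. It follows that

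$$(\sqrt\Delta-1)^2\le(h/q)\sin^2\theta\le E|y|(E|y|+2).$$

Since $\lambda\mu^2=2rF/(cq)$ and $(1-\cos\theta)^2\le\min(\theta^2,2|\theta|)$, we also have

$$\lambda\mu^2(1-\cos\theta)^2\le rF|y|(E|y|+4).$$

The sum is thus at most $\ell^2(N|y|+2)^2$, and so $\|e^{iyH}u\|_*\le\ell(N|y|+4)$.

Choose a real smooth $\chi$, supported in $(-1,1+\eta)$ and equal to one on $[0,1+\eta/2]$. Write $\chi(v)=\int\widehat\chi(t)e^{itv}dt$ and put $u_1=\chi(4H/N)u$. Markov's inequality for the spectral measure of $u$, and Minkowski's inequality, give respectively

$$\|u_1\|_2^2\ge\frac{\eta}{2+\eta},\qquad\|u_1\|_*\le4\ell\int(1+|t|)|\widehat\chi(t)|\,dt.$$

Apply Lemma 2 to $u_1/\|u_1\|_2$, and put $f(X)=\mathbb E\{g(W)\mid X\}$. We obtain

$$f\ge0,\quad\mathbb E_Pf=1,\quad\mathbb E_P\big[f(X)(\|X-x\|-R)^2\big]\le C_\eta^2\ell^2,\quad\mathbb E_Pg^2\le e^{(1+\eta)N+I}.\tag{6}$$

Now take any law in $\mathcal P$, with design density $\varpi$. Then $\mathbb Eg=\mathbb E_P(f\varpi)\ge1/A$. The ratio $\bar m=\mathbb E(gY)/\mathbb Eg$ is the average of $m$ under a probability density at most $A^2f$. Thus $|\bar m|\le M$, and (6) with Jensen's inequality gives $|\bar m-m(x)|\le B$.

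By Chebyshev's inequality, the sample mean of $g$ falls below $\mathbb Eg/2$ with probability at most $4A^3\mathbb E_Pg^2/n$. On that event $|\widehat m-\bar m|\le2M$. On its complement,

$$|\widehat m-\bar m|\le2A\Big|\frac1n\sum_ig(W^{(i)})(Y_i-\bar m)\Big|.$$

The summands are centered, with variance at most $A(4M^2+\bar\sigma^2)\mathbb E_Pg^2$. Hence $\mathbb E(\widehat m-\bar m)^2\le\mathcal V$, and both claims follow. □

The proof uses only the Hölder condition at $x$ and a bound on the conditional response variance.

## 4. An Analytic Family of Test Functions

The lower bound requires a Hölder function that is large at $x$ but whose conditional mean given $W$ is almost zero. We will superpose complex Gaussian functions indexed by the imaginary axis. Their conditional means continue analytically to a strip, and a contour shift then exposes the cancellation.

In this section we work in one coordinate. Define

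$$Sf(v)=\sqrt{\gamma_1(v)}\;\mathbb E\{f(\xi)\mid V=v\},\qquad U(y,k)f(z)=f(z-y)e^{k(z-y/2)}.$$

Then $\|Sf\|_2^2=\mathbb E|\mathbb E\{f(\xi)\mid V\}|^2$. Given $q\in(0,1]$, $\mu\in\mathbb R$ and $\delta\ge0$, put

$$a=\frac{1-q}{1+q},\qquad D(w)=1+a^2-2a\cosh(cw),\qquad G(w)=2a\sinh(cw)+\delta.$$

For imaginary $w$ we have $D(w)=|1-ae^{-cw}|^2>0$, and we set

$$m_w^0(z)=\frac{1-ae^{-cw}}{\sqrt{D(w)}}\exp\Big\{-\frac{G(w)z^2}{2\nu D(w)}\Big\},\qquad m_w=U\Big(\mu\cosh\frac{cw}2,\frac\mu\nu\sinh\frac{cw}2\Big)m_w^0.\tag{7}$$

**Lemma 3** (Continuation of the conditional mean)**.** *For each real $v$, the map $w\mapsto Sm_w(v)$ extends to a bounded analytic function on the strip $0\le\operatorname{Re}w\le1$. On the line $\operatorname{Re}w=1$, the extension has squared $L^2(dv)$ norm at most $1/q$.*

**Proof.** Put

$$\Pi=\nu D+G=\nu(1+a^2)+\delta+2a\kappa\sinh\{c(w-1)\}.$$

Given $V=v$, the law of $\xi$ is $N(\rho v,1-\kappa)$. For imaginary $w$, a Gaussian integral therefore yields

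$$Sm_w^0(v)=\frac{1-ae^{-cw}}{(2\pi)^{1/4}}\Big(\frac\nu{\Pi-\kappa G}\Big)^{1/2}\exp\Big\{-\frac{v^2}4\,\frac{\Pi+\kappa G}{\Pi-\kappa G}\Big\}.\tag{8}$$

Since $\kappa\sinh c=\nu$, we have $\operatorname{Re}\Pi\ge\nu(1-a)^2>0$ throughout the strip. On its left boundary, $|G|<|\Pi|$, because $D>0$ and $\operatorname{Re}G\ge0$. At $w=1+iy$,

$$\Pi=\nu(1+a^2)+\delta+2ia\kappa\sin cy,\qquad\kappa G=2a\nu\cos cy+\kappa\delta+2ia\sin cy.$$

Consequently,

$$\begin{aligned}|\Pi|^2-\kappa^2|G|^2&=\{\nu(1+a^2)+\delta\}^2-|2a\nu e^{icy}+\kappa\delta|^2\\&\ge\{\nu(1+a^2)+\delta\}^2-(2a\nu+\delta)^2\ \ge\ \nu^2(1-a^2)^2.\end{aligned}$$

The function $\kappa G/\Pi$ is analytic and periodic in $\operatorname{Im}w$. By the maximum principle, its modulus is less than one on the whole strip. Taking principal square roots of $\Pi$ and $1-\kappa G/\Pi$ extends (8) analytically and periodically. On $\operatorname{Re}w=1$, the squared norm of the extension is

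$$\frac{\nu|1-ae^{-cw}|^2}{(|\Pi|^2-\kappa^2|G|^2)^{1/2}}\le\frac{(1+a)^2}{1-a^2}=\frac1q.$$

To include $\mu$, complete the square to get $SU(y,k)=U(y',k')S$ on these Gaussian functions, where

$$y'=\frac{y-(1-\kappa)k}\rho,\qquad k'=\frac{(1+\kappa)k-y}{2\rho}.$$

For the arguments in (7), this gives

$$y'=\frac{\mu\cosh\{c(w-1)/2\}}{\rho\cosh(c/2)},\qquad k'=\frac{\mu\sinh\{c(w-1)/2\}}{2\rho\sinh(c/2)}.$$

Both are entire and periodic in $\operatorname{Im}w$, and (8) is entire in $v$. This provides the bounded extension. When $\operatorname{Re}w=1$, $y'$ is real and $k'$ is imaginary, so $U(y',k')$ preserves the $L^2$ norm. □

## 5. Exact Minimax Risk and Interval Length

Let $s_n$ be the solution of

$$N(s_n)=\log n,$$

and put $R_n=R(s_n)$ and $\ell_n=\ell(s_n)$. We assume the following.

- **(A1)** $R_n\to0$ and $I+\log(1/R_n)=o(\log n)$.
- **(A2)** For some fixed $K>1$, $N(s_n/K)\le\frac12\log n$ for all large $n$.
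- **(A3)** $\ell_n=o(R_n)$.

Condition (A1) describes the regime in which measurement, rather than the scarcity of neighbors, limits localization. Condition (A2) is a regularity requirement, and it always holds at $x=0$ by Lemma 1. Condition (A3) says that the effective dimension $R_n^2/\ell_n^2$ diverges.

**Theorem 2** (Exact asymptotics)**.** *Under (A1)–(A3), for each fixed $0<\alpha<1/2$,*

$$\mathcal R_n\sim\mathcal L_n(\alpha)\sim LR_n^\beta.$$

**Proof.** Put $s=s_n$ and $\Lambda=sR_n^2$. Lemma 1 with $s'=s/K$ gives $\log n\le2K^2\Lambda$. In particular, $\Lambda\to\infty$ and $I=o(\Lambda)$. Fix $0<\eta<1/4$.

*Upper bound.* Choose $s'$ with $N(s')=(1-2\eta)\log n$. Then $s'\ge s/K$, and Lemma 1 gives

$$R(s')^2\le(1+4\eta K^3)R_n^2,\qquad\ell(s')=o(R_n).$$

In Theorem 1 at $s'$, we have $\mathcal V\le n^{-\eta+o(1)}=o(R_n^{2\beta})$. Letting $\eta\downarrow0$ proves both upper bounds.

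*Lower bound, Step 1: a finite and more informative experiment.* Put $c_*=\{\Lambda(1+s\ell_n^2)\}^{1/2}$. By (A3),

$$c_*\to\infty,\qquad s\ell_n^2=o(c_*),\qquad c_*=o(\Lambda).$$

Choose a finite $d\ge p$ with $\sum_{j>d}(\lambda_j+x_j^2)=o(R_n^2)$. For each $j\le d$ that is unmeasured or has $c_j>c_*$, supply a better measurement with $c_j=c_*$. The original data arise by adding independent noise and discarding coordinates. It therefore suffices to prove the lower bound in the new experiment.

Keep $s$ fixed. On the changed coordinates, the old $q_j$ and $\nu_j$ tend uniformly to one, by (3). Hence $\lambda_j\le2\ell_n^2$ there for large $n$, and the new $q_j$ and $\nu_j$ also tend uniformly to one. By (3) again, the old cost of these coordinates is $o(\Lambda)$.

From now on, $R$, $N$, $\ell$ and $\Lambda=sR^2$ refer to the new experiment, with indices restricted to $j\le d$. We have shown that

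$$R\sim R_n,\qquad N\ge\log n-o(\Lambda),\qquad\epsilon_n:=\max_{j\le d}\frac{c_j}{q_j\Lambda}\le\frac{c_*+2s\ell^2}\Lambda\to0.\tag{9}$$

For any fixed $t>0$, (3) also gives

$$\log(1/q_j)=\operatorname{arsinh}(sr_j/c_j)\le tsr_j+\log_+\{1/(tc_j)\}.$$

The last term eventually vanishes on the changed coordinates. On the others it is at most $-C_t\log(1-\kappa_j)$, because $1-\kappa\sim c^2/2$ as $c\to0$. The sum over $j$ is thus at most $t\Lambda+2C_tI$. Since $t$ is arbitrary,

$$\sum_{j\le d}\log(1/q_j)=o(\Lambda).\tag{10}$$

*Step 2: the family on the imaginary axis.* In coordinate $j$, use (7) with $q_j$, $\mu_j$ and $\delta_j=4\eta a_jc_j/\Lambda$. Let $M_w$ be the product of these $d$ functions, expressed in the variables

$$z_j=(\sqrt{\lambda_j}\,\xi_j-x_j)/R.$$

Put $e_j^0=-q_j^2x_j/R$, so that $\|e^0\|\le1$. For $w=2iu/\Lambda$ with $u$ real, put

$$\theta_j=c_ju/\Lambda,\qquad\Delta_j=\cos^2\theta_j+q_j^{-2}\sin^2\theta_j.$$

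Then $D_j=(1-a_j)^2\Delta_j$ and $2a_jc_j=s\lambda_j\nu_j(1-a_j)^2$. Substituting these and (3) into (7) yields

$$M_w(z)=\exp\Big\{i\vartheta-\sum_j\Gamma_j(z_j-e_j)^2+i\sum_jk_j(z_j-e_j)\Big\},$$

where, with $\operatorname{sinc}t=(\sin t)/t$,

$$\Gamma_j=\frac{\eta+iu\operatorname{sinc}2\theta_j}{\Delta_j},\qquad e_j=e_j^0\{1+(q_j^{-2}-1)(1-\cos\theta_j)\},\qquad k_j=-2ue_j^0\operatorname{sinc}\theta_j,$$

$$\vartheta=\sum_j\Big\{\arg(1-a_je^{-2i\theta_j})+\frac u\Lambda F_j\operatorname{sinc}2\theta_j\Big\}.$$

By (9), $|\theta_j|/q_j\le\epsilon_n|u|$. For large $n$ and all $u$, it follows that

$$\operatorname{Re}\Gamma_j\ge\frac\eta{1+u^2},\qquad|\Gamma_j|\le\eta+|u|,\qquad\|k\|\le2|u|.$$

Write $\|f\|_{C^1}=\sup|f|+\sup\|\nabla f\|$. These inequalities give, with a constant independent of $d$,

$$\|M_{2iu/\Lambda}\|_{C^1}\le C'_\eta(1+u^2).\tag{11}$$

For fixed $u$, we also have

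$$\max_j|\Gamma_j-\eta-iu|\to0,\qquad\|e-e^0\|\to0,\qquad\|k+2ue^0\|\to0.$$

Consider next the phase. The derivative of $\arg(1-ae^{-2i\theta})$ in $\theta$ is $1/(q\Delta)-1$. It differs from $1/q-1$ by at most $(1/q-q)\theta^2/q^2$. Moreover, $F_j|1-\operatorname{sinc}2\theta_j|\le F_j\theta_j^2\le sq_j^4x_j^2\epsilon_n^2u^2$. Since $c_j(1/q_j-1)=sr_j+E_j$, summing with (3) gives

$$\vartheta=u\big(1-\|e^0\|^2+N/\Lambda\big)+O(\epsilon_n^2|u|^3).$$

Therefore, for each fixed $u$,

$$\Big\|e^{-iu(1+N/\Lambda)}M_{2iu/\Lambda}(z)-e^{-iu\|z\|^2-\eta\|z-e^0\|^2}\Big\|_{C^1}\to0.\tag{12}$$

The dimension does not enter here. Along the segment joining the two parameter sets, the changes in the function and its gradient are bounded by the parameter differences above, times a fixed polynomial in $\|z\|$, times $e^{-\eta\|z\|^2/4}$.

*Step 3: a nearly extremal Hölder function.* Choose a smooth $\psi:\mathbb R\to[0,1]$, compactly supported in $(-\infty,1-\eta)$, such that $\psi(0)=1-\eta$ and $t\mapsto\psi(t^2)$ is 1-Lipschitz. This is possible because $\sqrt{1-\eta}>1-\eta$. Define

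$$\Psi(w)=\int\psi(t)\,e^{w\{\Lambda(t-1)-N\}/2}\,dt,\qquad\widetilde m=\frac\Lambda{4\pi}\int_{\mathbb R}\Psi(iy)M_{iy}\,dy.$$

Substitute $y=2u/\Lambda$. The Fourier transform of $\psi$ decreases rapidly, so (11), (12), dominated convergence and Fourier inversion give

$$\big\|\widetilde m(z)-\psi(\|z\|^2)e^{-\eta\|z-e^0\|^2}\big\|_{C^1}\to0.$$

The comparison function takes values in $[0,1]$, is $(1+4\eta)$-Lipschitz, and is at least $1-2\eta$ at zero. A $\beta$-Hölder seminorm is at most the larger of the Lipschitz constant and the oscillation. Hence, for large $n$,

$$m_n(X)=\frac{LR^\beta}{1+5\eta}\operatorname{Re}\widetilde m(z)$$

is $\beta$-Hölder on $\mathcal H$ with constant $L$, and

$$\sup|m_n|\to0,\qquad m_n(x)\ge\frac{1-3\eta}{1+5\eta}LR^\beta.\tag{13}$$

*Step 4: this function cannot be detected.* Two integrations by parts show that, for $\operatorname{Re}w\ge0$,

$$|\Psi(w)|\le4\|\psi''\|_1|\Lambda w|^{-2}e^{-(\eta\Lambda+N)\operatorname{Re}w/2}.$$

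Apply the tensor product of the operators $S$ to $\widetilde m$ under the integral sign. For each fixed $v\in\mathbb R^d$, Lemma 3 and Cauchy's theorem move the contour to $\operatorname{Re}w=1$. Minkowski's inequality, (9) and (10) then give

$$\mathbb E_P\big|\mathbb E(\widetilde m\mid W)\big|^2\le\frac{\|\psi''\|_1^2}{\Lambda^2}\,e^{-\eta\Lambda-N}\prod_{j\le d}q_j^{-1}=o(1/n).$$

Let $X\sim P$, and let $Y\in\{-\bar\sigma,\bar\sigma\}$ have conditional mean $m_n(X)$, $-m_n(X)$ or $0$. By (13) and Hoeffding's lemma, all three laws belong to $\mathcal P$ for large $n$. For one observation $(W,Y)$, the chi-square divergence of either of the first two from the third is

$$\bar\sigma^{-2}\,\mathbb E_P\big[\{\mathbb E(m_n(X)\mid W)\}^2\big]=o(1/n).$$

The total variation distance between the sample laws under $m_n$ and $-m_n$ therefore tends to zero.

The two-point inequality gives $\mathcal R_n\ge\{1-o(1)\}m_n(x)$. An interval of half-width less than $m_n(x)$ cannot contain both $m_n(x)$ and $-m_n(x)$. Its two coverage probabilities thus sum to at most $1+o(1)<2(1-\alpha)$. Use (13) and let $\eta\downarrow0$. □

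Define

$$\omega(\kappa)=\sqrt{1-\kappa^2}\,\operatorname{arcosh}(1/\kappa).$$

As a first example, take $P=N(0,I_p/p)$ on $\mathbb R^p$, a fixed common reliability $\kappa$, and $x=0$. If $p\to\infty$ and $p=o(\log n)$, then $q_j\sim pc_j/(2\log n)$ and (A1)–(A3) hold. Theorem 2 gives

$$\mathcal R_n\sim L\Big\{\frac{p\,\omega(\kappa)}{2\log n}\Big\}^{\beta/2}.$$

This is the Fan–Truong logarithmic rate with its exact dependence on dimension and reliability.

## 6. A Necessary and Sufficient Resolution Condition

Take $\mathcal H=L^2[0,1]$ and $\phi_j(t)=\sqrt2\sin(\pi jt)$. Fix $b\ge1$, $\tau>0$ and $x$, and suppose that

$$\lambda_j=j^{-2b},\qquad\tau_j^2=\frac{\tau^2}{p+1},\qquad\sup_jj^b|x_j|<\infty,\qquad p=p_n\to\infty.\tag{14}$$

The cases $b=2$ and $b=1$ are infinite-rank versions of the designs S1 and S2 in [1]. Put $T_p=\sum_{j>p}(\lambda_j+x_j^2)$ and

$$w_b(u)=u^{-b}\,\omega\Big(\frac1{1+u^{2b}}\Big)^{1/2}.$$

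Define

$$Q_n=\begin{cases}\dfrac1{2\log n}\Big(\displaystyle\int_0^\infty w_b(u)\,du\Big)^2\Big(\dfrac{\tau^2}p\Big)^{1-1/b},&b>1,\\[3mm]\dfrac4{9\log n}\log^3\!\Big(\dfrac{\min(p,\log n)}{\sqrt p}\Big),&b=1.\end{cases}$$

**Theorem 3** (Resolution threshold and constants)**.** *Assume (14).*

*(i) If $p=o\{(\log n)^{2b}\}$, then $\mathcal R_n\sim\mathcal L_n(\alpha)\sim L(Q_n+T_p)^{\beta/2}$ for $0<\alpha<1/2$.*

*(ii) Let $\sum_iw_iY_i$ have nonnegative weights that sum to one and depend only on the predictor measurements. Its worst-case risk is at least a constant times $p^{-\beta(2b-1)/(4b)}$. In the regime of (i), this exceeds $\mathcal R_n$ by an unbounded factor.*

*(iii) With exactly observed curves, the minimax risk has order $(\log n)^{-\beta(2b-1)/2}$. The risk $\mathcal R_n$ has this order if and only if $\liminf p/(\log n)^{2b}>0$.*

*(iv) Suppose instead that the measurements are the point evaluations $X\{l/(p+1)\}+\tau Z_l$, $1\le l\le p$. Then (iii) still holds, and (i) holds provided that $p\ge\log n$.*

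**Proof.** *Part (i).* Put

$$J=\{(p+1)/\tau^2\}^{1/(2b)},\qquad u_j=j/J,\qquad\Theta=J^{-b}\sqrt{2s}.$$

Then $\kappa_j=(1+u_j^{2b})^{-1}$, $p/J\to\infty$ and $I\asymp J$. By (5),

$$r_j=\frac{J^{-b}w_b(u_j)}{\sqrt{2s}}\sqrt{1-q_j^2}\le\lambda_j\qquad(j\le p).$$

The function $w_b$ is bounded and continuous, and $w_b(u)\sim u^{-b}(2b\log u)^{1/2}$ at infinity. For $u_j\le1$ we have $c_j\asymp\nu_j\asymp u_j^b$. For $u_j\ge1$ we have $\nu_j\asymp1$ and $c_j\asymp\log(2+u_j)$. Thus, for $\Theta\ge1$,

$$q_j/\nu_j\le C\min\big\{1,\ \Theta^{-1}(1+u_j)^b\sqrt{\log(2+u_j)}\big\}.$$

The condition on $x$ gives $q_j^2x_j^2\le Cr_jq_j/\nu_j$. By (2) and (3), each of $R(s)^2-T_p$ and $N(s)/s$ therefore has the form

$$\sum_{j\le p}r_j\{1+O(q_j/\nu_j)\}.\tag{15}$$

For fixed $\Theta\ge1$, splitting this sum at $j=J$ gives

$$R(s)^2=O(J^{1-2b}),\qquad N(s)=O(J).\tag{16}$$

We claim that, as $\Theta\to\infty$, (15) is asymptotic to $\Sigma/\sqrt{2s}$, where

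$$\Sigma=J^{1-b}\int_0^\infty w_b\quad(b>1),\qquad\Sigma=\frac{2\sqrt2}3\log^{3/2}\min(\Theta,p/J)\quad(b=1).$$

For $b>1$, this is dominated convergence of Riemann sums. For $b=1$, split the indices into three ranges.

- For $u_j\le\Theta/\log\Theta$, we have $q_j/\nu_j\to0$ uniformly. These terms give the stated asymptotic value.
- The range $\Theta/\log\Theta<u_j\le\Theta$ contributes $O(\sqrt{\log\Theta}\,\log\log\Theta)/\sqrt{2s}$.
- The range $u_j>\Theta$ contributes $O(1)/\sqrt{2s}$, since $r_j\le\lambda_j$.

The last two ranges are empty unless $p/J>\Theta/\log\Theta$, and in that case they are negligible. This proves the claim.

In the regime of (i), $J=o(\log n)$, so (16) forces $\Theta\to\infty$ at $s=s_n$. Hence

$$\log n\sim\Sigma\sqrt{s_n/2},\qquad R_n^2-T_p\sim\frac{\Sigma^2}{2\log n}\sim Q_n.$$

For $b=1$, the last step uses $\log\Theta\sim\log(J^{-1}\log n)$, which follows from the first relation.

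Condition (A1) now holds. So does (A2), because $N(s_n/16)\sim\frac14\log n$. For (A3), we have $\max_{j\le p}r_j=O(Q_n/J)$ and $\lambda_{p+1}=O(T_p/p)$. Theorem 2 proves (i). The formulas also show that, in this regime,

$$(\log n)^{1-2b}=o(Q_n),\qquad Q_n+T_p=o(J^{1-2b}).\tag{17}$$

*Part (ii).* Take $X\sim P$ and $m(z)=\min(L\|z-x\|^\beta,M)$. The residual $X^\circ=X-\mathbb E(X\mid W)$ is centered Gaussian and independent of $W$, with $\mathbb E\|X^\circ\|^2\asymp J^{1-2b}$. Anderson's inequality [17] states that translation cannot increase the centered Gaussian measure of a centered ball. It gives

$$\mathbb E\{m(X)\mid W\}\ge\mathbb E\min(L\|X^\circ\|^\beta,M)\gtrsim J^{-\beta(2b-1)/2}.$$

The last bound follows from the Paley–Zygmund inequality and $\mathbb E\|X^\circ\|^4\le3(\mathbb E\|X^\circ\|^2)^2$. Since $m(x)=0$, every estimator of the stated form has at least this bias. The comparison with $\mathcal R_n$ follows from (17).

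*Part (iii).* Put $d=\lceil2\log n\rceil$ and $h^2=e^{-2}d^{1-2b}$. Anderson's inequality and the Chernoff bound give

$$P(\|X-x\|\le h)\le\mathbb P(\chi^2_d\le e^{-2}d)\le e^{-d/2}\le1/n.$$

Thus $m(z)=L(h^\beta-\|z-x\|^\beta)_+$ has $\mathbb E_Pm^2=o(1/n)$. The testing argument of Step 4 gives a lower bound of order $h^\beta$, even for exact curves.

Suppose that $p\gtrsim(\log n)^{2b}$. Keep $\lceil\log n\rceil$ measurements, and add noise so that their error standard deviation is $J^{-b}$ with $J=t\log n$, for a small fixed $t>0$. Take $\Theta=1$. The estimate (16) applies, and $2N(s)+I\le\frac12\log n$ if $t$ is small enough. Theorem 1 then attains order $h^\beta$. This also gives the exact-curve upper bound.

If instead $p/(\log n)^{2b}\to0$ along a subsequence, (i) and (17) rule out this order.

*Part (iv).* On the grid, $\phi_i=\pm\phi_j$ when $i\equiv\pm j$ modulo $2(p+1)$, and $\phi_i=0$ when $p+1$ divides $i$. The discrete sine transform turns the data into

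$$X_j^*+\tau_jZ_j,\qquad X_j^*=\langle X,\phi_j\rangle+\zeta_j\qquad(j\le p).$$

The $\zeta_j$ are signed sums over disjoint sets of coefficients with index above $p$. Under $P$, their variances $v_j$ are uniformly $O(p^{-2b})$.

For the lower bounds, let $m$ depend only on the first $p$ coefficients. The $\zeta_j$ then act as extra independent noise. The proof of (i), applied to this $p$-dimensional design, gives the lower bound $\{1-o(1)\}LQ_n^{\beta/2}$ whenever $p=o\{(\log n)^{2b}\}$. By (17), this proves necessity in (iii). It also proves the lower bound in (i) for $p\ge\log n$, since then $T_p=o(Q_n)$.

For the upper bounds, keep $p'=o(p)$ coordinates. For (iii), take $p'=\lceil\log n\rceil$. For (i), let $p'/p\to0$ so slowly that $p'/J\to\infty$ and $(p')^{1-2b}=o(Q_n)$. Apply the construction of Theorem 1 to

$$X^*=\sum_{j\le p'}X_j^*\phi_j,\qquad x^*=\sum_{j\le p'}x_j\phi_j.$$

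The curve $X^*$ follows the coefficient model with eigenvalues $\lambda_j+v_j=\lambda_j\{1+o(1)\}$, uniformly in $j$. The preceding estimates therefore hold with $p'$ in place of $p$ and no tail term. Let $R^*$ be the resulting radius.

Under $P$, the difference $X-X^*$ is the sum of two terms. One is independent of $X^*$ and has mean square $O\{(p')^{1-2b}\}$. The other is $\mathbb E(X-X^*\mid X^*)$, whose squared norm is at most

$$2\sum_{j\le p'}\Big(\frac{v_j}{\lambda_j+v_j}\Big)^2(X_j^*)^2\le o(1)\|X^*-x^*\|^2+O(p^{1-2b}).$$

The density $f$ in (6) depends only on $X^*$. Hence (6) holds for $\|X-x\|$ with radius $R^*$, after $C_\eta\ell$ is increased by $o(R^*)+O\{(p')^{1/2-b}\}$. The remainder of the proof of Theorem 1 is unchanged. It gives sufficiency in (iii). With $N(s)=(1-2\eta)\log n$ and $\eta\downarrow0$, it gives the upper bound in (i). □

## 7. Discussion

The reconstruction floor of [1] reflects a real limit of nonnegative weighting, as Theorem 3(ii) shows. It is not a limit of the data. The weights of Theorem 1 are signed in the measurements, yet they induce a probability distribution on latent curves. In the regime of Theorem 3(i), that distribution concentrates at a distance from the target much smaller than the reconstruction error of an individual curve.

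The results have the following limits.

- For $p\gtrsim(\log n)^{2b}$, we determine the order of the risk but not its constant.
- Theorem 2 excludes bounded effective dimension, although Theorem 1 still gives an upper bound there.
- The estimator uses the reference covariance, the noise levels and the exact target. The intervals also require the constants defining $\mathcal P$.
- Measurement errors are independent across principal coefficients, except in the grid model of Theorem 3(iv).
- The lower bound uses binary responses. It is minimax over the conditional sub-Gaussian error class used for the intervals in [1], and is not asserted for one fixed response-error law.

## 8. Conclusions

For near-Gaussian designs with noisy principal coefficients, and under (A1)–(A3), the scalar equation $N(s)=\log n$ determines the pointwise minimax risk and the shortest honest fixed-length interval to first order. In model (14), order $(\log n)^{2b}$ measurements per curve are necessary and sufficient for the exact-curve rate. Below that resolution, signed weights attain the exact minimax constant, and nonnegative predictor-based weights cannot attain the minimax rate.

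## References

1. Bouabsa, W.; Alshahrani, F. Functional regression with reconstructed curves: Local rank stability and optimized confidence certificates. *Mathematics* **2026**, *14*, 3969.
2. Mas, A. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* **2012**, *6*, 1745–1778.
3. Meister, A. Optimal classification and nonparametric regression for functional data. *Bernoulli* **2016**, *22*, 1729–1744.
4. Chowdhury, J.; Chaudhuri, P. Convergence rates for kernel regression in infinite-dimensional spaces. *Ann. Inst. Stat. Math.* **2020**, *72*, 471–509.
5. Forzani, L.; Fraiman, R.; Llop, P. Nonparametric regression based on discretely sampled curves. *REVSTAT Stat. J.* **2020**, *18*, 1–26.
6. Fan, J.; Truong, Y.K. Nonparametric regression with errors in variables. *Ann. Stat.* **1993**, *21*, 1900–1925.
7. Guha Niyogi, P.; Dey, P. Nonparametric regression with measurement error in Banach spaces. *arXiv* **2026**, arXiv:2609.14844.
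8. Cai, T.T.; Li, Y. The cost of discretization in functional linear regression: Minimax rates and adaptation. *arXiv* **2026**, arXiv:2607.09350.
9. Yan, S.; Yao, F. Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. *arXiv* **2026**, arXiv:2608.25468.
10. Butucea, C.; Tsybakov, A.B. Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.* **2008**, *52*, 24–39, 237–249.
11. Young, E.H. The augmented van Trees inequality. *arXiv* **2026**, arXiv:2603.04686.
12. Stefanski, L.A.; Carroll, R.J. Deconvoluting kernel density estimators. *Statistics* **1990**, *21*, 169–184.
13. Ehm, W.; Gneiting, T.; Richards, D. Convolution roots of radial positive definite functions with compact support. *Trans. Am. Math. Soc.* **2004**, *356*, 4655–4685.
14. Carlen, E.A. Some integral identities and inequalities for entire functions and their application to the coherent state transform. *J. Funct. Anal.* **1991**, *97*, 231–249.
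15. Stein, E.M. Interpolation of linear operators. *Trans. Am. Math. Soc.* **1956**, *83*, 482–492.
16. Folland, G.B. *Harmonic Analysis in Phase Space*; Princeton University Press: Princeton, NJ, USA, 1989.
17. Anderson, T.W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Am. Math. Soc.* **1955**, *6*, 170–176.
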